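# On the Exact Convergence Rates of the Outer Product of Canonical Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the rate $(\log n/n)^{1/(p+4)}$ obtained by Quach and Li for the outer product of canonical gradients (OPCG) can be improved. We consider canonical links, infinitely differentiable models, $p\ge5$ predictors on a smooth convex body, and bandwidths $h\to0$ for which $nh^p$ grows at least as a power of $n$. With the Gaussian kernel and a density positive up to the boundary, OPCG attains the rate $n^{-2/(p+3)}$. After smooth trimming, it attains $n^{-4/(p+4)}$ if its spherical kernel has Gaussian fourth moments, and $n^{-2/(p+2)}$ otherwise. We construct distributions on which no bandwidth in this range improves these rates, even one chosen with knowledge of the truth, and we find the limiting constants. The examples are adjacent-categories models with $m_0$ categories. In their weak-signal limit, ordinal OPCG needs $m_0(m_0^2-1)/6$ times as many observations as the least squares method applied to the labels, and the true order of the categories is, with its reverse, the worst one to use. For a smooth, compactly supported density and structural dimension $d\ge5$, the trimmed refined estimator has the sharp rate $n^{-4/(d+4)}$.

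## 1. Introduction

The Outer Product of Gradients (OPG) of Xia et al. (2002) estimates a dimension reduction subspace by principal component analysis of local regression slopes. Quach and Li (2023) replaced local least squares with a local multinomial likelihood. Their Outer Product of Canonical Gradients (OPCG) has one version for categorical responses and another for ordinal responses. In this paper we find its exact convergence rate, and use the limiting constant to compare the two versions.

Let $Y\in\{1,\dots,m_0\}$ be a response and $X\in\mathbb R^p$ a predictor. The central subspace is the smallest subspace whose orthogonal projection $P$ satisfies $Y\perp\!\!\!\perp X\mid PX$. Its dimension is denoted by $d$. For bandwidth $h$, Quach and Li (2023, Theorems 4.2 and 5.2) bound the population error of OPCG by $O(h)$ and its sample error by
$$O_{a.s.}\big[h+\{\log n/(nh^{p+2})\}^{1/2}\big].$$
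The latter is at best $(\log n/n)^{1/(p+4)}$.

These bounds transfer the error of each local slope to the subspace. Much of that error does not move the subspace: the leading bias can lie inside it, and the leading variance adds a multiple of the identity to the outer product. We identify what remains. For smooth models with $p\ge5$, it is a sum of two terms, shown in Table 1. We then construct examples in which the two terms cannot cancel. The resulting lower bounds hold simultaneously for all bandwidths tending to zero with $nh^p\ge n^\zeta$, where $\zeta>0$ is arbitrarily small.

*Table 1. Sharp rates for $p\ge5$ under Assumptions 1–3. The error has order $h^r+1/(nh^k)$.*

| Estimator | $r$ | $k$ | Best rate |
|---|---|---|---|
| Untrimmed, Gaussian kernel | 2 | $p+1$ | $n^{-2/(p+3)}$ |
| Trimmed, kernel without Gaussian fourth moments | 2 | $p$ | $n^{-2/(p+2)}$ |
| Trimmed, kernel with Gaussian fourth moments | 4 | $p$ | $n^{-4/(p+4)}$ |

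The closest earlier analysis is that of Xia (2007), for a trimmed and refined OPG based on conditional densities. His upper bound contains terms analogous to $h^4$ and $1/(nh^d)$, and gives root-$n$ consistency for $d\le3$. Following Hristache et al. (2001), Dalalyan, Juditsky and Spokoiny (2008) reach $d\le4$, up to logarithms, with a different adaptive procedure. Root-$n$ rates are also available with higher-order kernels (Samarov, 1993) or a known predictor density (Yuan et al., 2023). All of these are upper bounds. We know of no earlier matching lower bound for OPG or OPCG in the range where they are slower than root-$n$.

Several of our ideas have precedents. That symmetry keeps a fitted slope in the correct subspace goes back to Li and Duan (1989). Local versions, based on density reweighting, appear in Yuan et al. (2023), who use Stein's identity, and in Saidi and Kuchibhotla (2026). Boundary behavior of local linear fits is studied by Ruppert and Wand (1994). A bias of order $1/(nh^p)$ is known for average derivatives (Cattaneo, Crump and Jansson, 2013).

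In section 2 we describe the estimators. In section 3 we find the order of Fisher consistency, and in section 4 the convergence rates and lower bounds. In section 5 we compare the categorical and ordinal links, and in section 6 we treat refinement. Section 7 concludes. The proofs are in the Supplementary Material that follows.

## 2. Local Likelihood and the Estimator

### 2.1 Categorical and ordinal responses

Let $\pi_l(x)=\Pr(Y=l\mid X=x)$. We code the response as a vector $T=y_Y\in\mathbb R^m$, and define the canonical parameter $\theta(x)$ by
$$\mu(x)=E(T\mid X=x)=\dot b\{\theta(x)\}.$$
We consider three codings, with $m=m_0-1$ in the first two.

1. *Categorical.* Here $T^j=1\{Y=j\}$, $b(\theta)=\log(1+\sum_je^{\theta_j})$ and $\theta_j=\log(\pi_j/\pi_{m_0})$.
2. *Ordinal, or Ad-Cat.* Here $T^j=1\{Y>j\}$, $b(\theta)=\log(1+\sum_je^{\theta_1+\dots+\theta_j})$ and $\theta_j=\log(\pi_{j+1}/\pi_j)$. We also allow the categories to be reordered first.
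3. *Least squares.* Here $T=Y$ and $b(\theta)=\theta^2/2$.

The first two are the canonical links of Quach and Li (2023), and the third gives the classical OPG. In each case $\ddot b$ is positive definite, and every derivative of $b$ of order at least two is bounded.

### 2.2 Outer Product of Canonical Gradients

Given an i.i.d. sample, let $(\hat a(x),\hat B(x))$ minimize
$$\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big)\Big[b\{a+B^\top(X_i-x)\}-T_i^\top\{a+B^\top(X_i-x)\}\Big]\tag{1}$$
over $\mathbb R^m\times\mathbb R^{p\times m}$. For a weight function $w$, put
$$\hat\Lambda_h=n^{-1}\sum_{j=1}^nw(X_j)\hat B(X_j)\hat B(X_j)^\top .$$
The estimate $\hat P_h$ is the projection onto its $d$ leading eigenvectors. The original OPCG has $w\equiv1$.

We write $Q=I-P$ and $\dot\theta=\partial\theta^\top/\partial x\in\mathbb R^{p\times m}$. The symbols $\|\cdot\|$, $M^+$ and $\Delta$ denote the Frobenius norm, the Moore–Penrose inverse and the Laplacian. We also write $\theta''[u,u]=\sum_{j,l}u_ju_l\,\partial_{jl}\theta$.

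## 3. Fisher Consistency

**Assumption 1.** The $\pi_l$ are positive $C^\infty$ functions of $Px$, with $1\le d<p$. The matrix $\Lambda=E\{w(X)\dot\theta(X)\dot\theta(X)^\top\}$ has rank $d$.

**Assumption 2.** The kernel $K$ is a spherically symmetric probability density with $\int Kuu^\top du=I$. It is either Gaussian, or Lipschitz with compact support.

**Assumption 3.** The density of $X$ is $f1_\Omega$, where $\Omega$ is a compact convex body with $C^\infty$ boundary and $f\in C_c^\infty(\mathbb R^p)$ is nonnegative. One of the following holds.

* **(U)** $w\equiv1$, $f>0$ on $\Omega$, and $K$ is Gaussian.
* **(T)** $w\ge0$ is $C^\infty$, with compact support in $\operatorname{int}\Omega\cap\{f>0\}$.

Put $\kappa=\int Ku_1^2u_2^2\,du$. It equals $1$ for the Gaussian kernel and $(p+4)/(p+6)$ for the Epanechnikov kernel. As in Table 1, we set $(r,k)=(2,p+1)$ under (U). Under (T), we set $(r,k)=(2,p)$ if $\kappa\ne1$ and $(4,p)$ if $\kappa=1$.

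Let $B_h(x)$ be the slope that minimizes the expectation of (1). Let $\Lambda_h=E\{w(X)B_h(X)B_h(X)^\top\}$, and let $P_h$ be its leading eigenprojection of rank $d$.

**Theorem 3.1.** *Under Assumptions 1–3, there is a matrix $A$ such that, as $h\to0$,*
$$\Lambda_h\to\Lambda,\qquad Q\Lambda_hP=h^rA+o(h^r),\qquad \|P_h-P\|=\sqrt2\,\|A\Lambda^+\|\,h^r+o(h^r).$$
*Let $\varphi=\log f$, and let $\nu$ be the outward unit normal of $\Omega$. Then*
$$A=\tfrac12\log(1-2/\pi)\int_{\partial\Omega}f\,Q\nu\,\theta''[\nu,\nu]^\top\dot\theta^\top dS\quad\text{under (U)},\tag{2}$$
$$A=\tfrac12(\kappa-1)\int wf\,Q\nabla\varphi\,(\Delta\theta)^\top\dot\theta^\top dx\quad\text{under (T) with }\kappa\ne1,\tag{3}$$
$$A=\tfrac12\sum_{j,l}\int wf\,Q\nabla(\partial_{jl}\varphi)\,(\partial_{jl}\theta)^\top\dot\theta^\top dx\quad\text{under (T) with Gaussian }K.\tag{4}$$

Thus, with the Gaussian kernel, the whole leading bias of the original OPCG comes from the boundary.

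## 4. Convergence Rate and Lower Bound

Fix $0<\zeta<2/(p+2)$ and any sequence $\bar h_n\to0$ with $\bar h_n\ge1/\log n$. Let
$$H_n=\{h:\ nh^p\ge n^\zeta,\ h\le\bar h_n\},\qquad \rho=1/(nh^k).$$
Every bandwidth $h\propto n^{-a}$ with $0<a<1/p$ is covered by a suitable $\zeta$. We call a pair of matrices *non-cancelling* if the closed segment joining them does not contain $0$.

**Theorem 4.1.** *Suppose Assumptions 1–3 hold.*

*(a) If $p\ge5$, there is a matrix $C$ such that, almost surely and uniformly over $h\in H_n$,*
$$Q\hat\Lambda_hP=h^rA+\rho\,C+o(h^r+\rho),\qquad \|\hat P_h-P\|=O(h^r+\rho).$$

*(b) If in addition $(A,C)$ is non-cancelling, there is a $c>0$ such that, almost surely for all large $n$,*
$$\|\hat P_h-P\|\ge c\min(1,h^r+\rho)\quad\text{for all }h\in H_n.$$
*Moreover, almost surely,*
$$n^{r/(r+k)}\inf_{h\in H_n}\|\hat P_h-P\|\ \to\ L=\sqrt2\,\min_{t>0}\|(t^rA+t^{-k}C)\Lambda^+\|\in(0,\infty).\tag{5}$$

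*(c) If $p\le4$, (T) holds, $\kappa=1$ and $h=n^{-1/(p+4)}$, then $\|\hat P_h-P\|=O_P(n^{-1/2})$.*

The infimum in (5) is taken after the data are seen. The lower bound therefore applies to every rule that selects from $H_n$, such as cross-validation or the clustering criterion of Quach and Li (2023).

To show that (b) applies, we use the adjacent-categories model with a common effect:
$$\pi_l(x)=\frac{\exp\{l\varepsilon g(x)\}}{\sum_{j=1}^{m_0}\exp\{j\varepsilon g(x)\}}.\tag{6}$$
Here $g$ is a $C^\infty$ function of $Px$, and $\Lambda_0=E(w\nabla g\nabla g^\top)$ has rank $d$. For each coding, $\theta=\theta_0+\varepsilon g\,s+O(\varepsilon^2)$ for some nonzero $s\in\mathbb R^m$. Define the noise level
$$\tau(x)=\operatorname{tr}\{\ddot b(\theta(x))^{-1}\operatorname{var}(T\mid X=x)\,\ddot b(\theta(x))^{-1}\},$$
and let $\tau_0$ be its value at $\varepsilon=0$.

**Proposition 4.1.** *Under (6) and Assumptions 2 and 3, with $p\ge5$, there are matrices $A_0$ and $C_0$, depending on neither $m_0$ nor the coding, such that as $\varepsilon\to0$,*
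$$\Lambda=\varepsilon^2\|s\|^2\{\Lambda_0+o(1)\},\qquad A=\varepsilon^2\|s\|^2\{A_0+o(1)\},\qquad C=\tau_0\{C_0+o(1)\}.$$

**Theorem 4.2.** *Let $p\ge5$ and $1\le d<p$. There is an ellipsoid $\Omega$ with the following property. Fix (U) or (T), any permitted kernel, and any permitted $w\not\equiv0$. For almost every polynomial $\varphi$ of degree at most three, there is a $\sigma\in\mathbb R$ such that $(A_0,C_0)$ is non-cancelling for*
$$f\propto e^{\varphi}\ \text{on }\Omega,\qquad g(x)=\sigma x_1+\tfrac12(x_1^2+\dots+x_d^2).\tag{7}$$
*Consequently, for every $m_0\ge2$, every coding and all small $\varepsilon>0$, we have $A\neq0$ and Theorem 4.1(b) applies.*

Hence the orders in Theorem 3.1 and Table 1 are sharp. In particular, the original OPCG suffers from the curse of dimensionality even for a single index and an analytic model.

## 5. Categorical and Ordinal Links Compared

Suppose two codings have limits $L_1$ and $L_2$ in (5). At their best bandwidths, the first needs asymptotically $(L_1/L_2)^{(r+k)/r}$ times as many observations as the second to reach the same error. We call this number the *sample size ratio*.

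**Theorem 5.1.** *In the setting of Proposition 4.1, suppose $(A_0,C_0)$ is non-cancelling, as in Theorem 4.2. As $\varepsilon\to0$, the sample size ratio of ordinal OPCG with the true order tends to*

*(a) $m_0(2m_0-1)/6$, relative to categorical OPCG;*

*(b) $m_0(m_0^2-1)/6$, relative to OPG applied to the labels $1,\dots,m_0$;*

*(c) $(m_0-1)^{-1}\sum_j(l_{j+1}-l_j)^2$, relative to ordinal OPCG with the categories listed as $l_1,\dots,l_{m_0}$.*

*The limit in (c) exceeds $1$ for every order other than the true one and its reverse.*

*Table 2. Limiting sample size ratios of ordinal OPCG.*

| $m_0$ | 3 | 5 | 11 |
|---|---|---|---|
| Relative to categorical OPCG | 2.5 | 7.5 | 38.5 |
| Relative to OPG on the labels | 4 | 20 | 220 |

The two multinomial links are reparameterizations of each other (Agresti, 2010), so they fit the same local probabilities. They differ only in which log odds enter the outer product. In the weak-signal limit of (6), all log odds are equally noisy, and those of adjacent categories carry the least signal. The ordinal simulation of Quach and Li (2023), which favors OPCG, has a strong signal and lies outside this limit.

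## 6. Refinement

Given a projection $\Pi=O_1O_1^\top$ with $O_1^\top O_1=I_d$, refinement replaces the weights in (1) by $K\{O_1^\top(X_i-x)/h\}$, where $K$ is now a kernel on $\mathbb R^d$. Let $\mathcal R_h(\Pi)$ be the resulting estimate. The refined OPCG iterates this map. In this section $H_n$ is defined with $d$ in place of $p$.

**Theorem 6.1.** *Let $5\le d<p$. Consider Assumptions 1–3 with (T) and $\operatorname{supp}f\subset\Omega$.*

*(a) Let $h=n^{-1/(d+4)}$. Under these assumptions there are $c,\delta_0>0$ such that, almost surely for all large $n$,*
$$\|\mathcal R_h(\Pi)-P\|\le\tfrac12\|\Pi-P\|+c\,n^{-4/(d+4)}\quad\text{whenever }\|\Pi-P\|\le\delta_0.$$

*(b) For every permitted kernel, every $m_0\ge2$ and every coding, there are a distribution and a weight satisfying these assumptions, and a $c'>0$, such that, almost surely for all large $n$,*
$$\max\{\|\Pi-P\|,\ \|\mathcal R_h(\Pi)-P\|\}\ge c'n^{-4/(d+4)}$$
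*for all $h\in H_n$ and all $\Pi$ at which $\mathcal R_h$ is defined.*

By (a), $O(\log n)$ iterations from a consistent start attain $n^{-4/(d+4)}$. By (b), no fixed point does better, and two consecutive iterates cannot both do better.

## 7. Conclusion

For smooth models with $p\ge5$ and the Gaussian kernel, the exponent $1/(p+4)$ can be raised to exactly $2/(p+3)$ for OPCG, and to exactly $4/(p+4)$ after trimming. In the setting of section 6, refinement replaces $p$ by $d$. The three codings share these exponents, but their sample requirements can differ by a factor cubic in the number of categories.

Our lower bounds concern these estimators and are not minimax bounds. Our upper bounds assume more smoothness than those of Quach and Li (2023). We have not treated non-canonical links, bandwidths outside $H_n$, preliminary standardization, or the minimum average deviance estimator.

## Supplementary Material

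We take $P=\operatorname{diag}(I_d,0)$, and refer to the setting of section 6 as (R). Let $\mathcal X=\Omega$ under (U) and $\mathcal X=\operatorname{supp}w$ otherwise. All bounds are uniform in $x\in\mathcal X$. We write $H=\ddot b\{\theta(x)\}$ and $W_i=(X_i,Y_i)$. The symbol $\lesssim$ means inequality up to a constant, and $n^{o(1)}$ denotes a factor that is $O(n^a)$ for every $a>0$.

### S1. Local coordinates

Under (R), let $q=d$, let $O=(O_1,O_2)$ be orthogonal, and suppose $\delta=\|O-I\|$ is small. Otherwise let $q=p$, $O=O_1=I$ and $\delta=0$, and omit $v$ below. Put
$$N=nh^q,\qquad \xi=(u,v)=\big(O_1^\top(X-x)/h,\ O_2^\top(X-x)\big).$$
The local parameter is $c=(a,\Gamma)$, where $\Gamma$ has row blocks $\Gamma_u=hO_1^\top B$ and $\Gamma_v=O_2^\top B$. Define
$$\ell(c;\xi,y)=K(u)\{b(a+\Gamma^\top\xi)-y^\top(a+\Gamma^\top\xi)\},$$
$$\mathcal I(\psi)=\sum_l\int\psi(\xi,y_l)\,(1_\Omega f\pi_l)(x+hO_1u+O_2v)\,d\xi .$$
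Then $E\psi(\xi,T)=h^q\mathcal I(\psi)$. The sample criterion is $\hat R(c)=N^{-1}\sum_i\ell(c;\xi_i,T_i)$, with mean $R(c)=\mathcal I\{\ell(c)\}$. Since $v$ is bounded, each $c$-derivative of $\ell$ is $O\{\bar K(u)\}$ for bounded $c$, where $\bar K(u)=e^{-\|u\|^2/4}$.

We use the following *convexity bound*. Suppose a convex function has Hessian at least $\lambda I$ on a ball of radius $\varrho$, and its gradient at the center has norm $\gamma<\lambda\varrho/2$. Then it has a unique minimizer, within distance $\gamma/\lambda$ of the center.

For small $h$, the product of $K$ and the local density is bounded below on a ball of fixed radius. Hence $\nabla^2R$ is uniformly positive definite on bounded sets. Let $c^*$ correspond to $(a,B)=(\theta(x),\dot\theta(x))$. Since $\|PO_2\|\le\delta$, Taylor's theorem gives $\nabla R(c^*)=O\{(|h|+\delta)^2\}$. The minimizer $c_h=(a_h,\Gamma_h)$ of $R$ therefore satisfies
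$$\|c_h-c^*\|\lesssim(|h|+\delta)^2.\tag{S1}$$

We call a quantity *free* if it is computed with $1_\Omega$ deleted from $\mathcal I$. Under (R) this changes nothing. Free integrals are smooth in $(x,h,O,c)$, including for $h\le0$. By the implicit function theorem the free $c_h$ is smooth too, and it also satisfies (S1).

### S2. Four lemmas

Fix an integer $D\ge12/\zeta$. Put $J=\nabla^2R(c_h)$ and
$$Z_j=\nabla^j\hat R(c_h)-\nabla^jR(c_h),\qquad Z=(Z_1,\dots,Z_D).$$
Apply the map
$$\mathcal G(z)=z-J^{-1}\sum_{j=1}^D\frac{\nabla^j\hat R(c_h)[z^{\otimes(j-1)}]}{(j-1)!}$$
$D$ times, starting from $0$, and call the result $\tilde z$. Since $\nabla R(c_h)=0$, it is a polynomial in $Z$ with bounded coefficients, no constant term and linear term $-J^{-1}Z_1$. Let $\tilde\Gamma$ be the slope part of $c_h+\tilde z$. Let $\tilde\Lambda$ be $\hat\Lambda_h$ with $\tilde\Gamma$ in place of $\hat\Gamma$.

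For $\alpha\ge2$ and independent centered $U_i$, Rosenthal's inequality (Hall and Heyde, 1980) states that
$$\Big\|\sum U_i\Big\|_\alpha\lesssim\Big(\sum EU_i^2\Big)^{1/2}+\Big(\sum E|U_i|^\alpha\Big)^{1/\alpha},$$
where $\|\cdot\|_\alpha$ is the $L^\alpha$ norm. It gives
$$\|Z\|_\alpha+\Big\|N^{-1}\sum_i\bar K(u_i)-\mathcal I(\bar K)\Big\|_\alpha\lesssim N^{-1/2}.\tag{S2}$$
This also holds conditionally on any two observations, since each contributes $O(1/N)$.

We obtain uniformity by a *grid argument*. The variables in (S2), as well as $\tilde\Lambda$ and $E\tilde\Lambda$, are Lipschitz in $(x,h,O)$ for $h\in H_n$, with deterministic constants polynomial in $n$. Indeed, $K$ is Lipschitz, $h\ge1/n$, $R=h^{-q}E\ell$, and the convexity bound transfers this property to $c_h$. Apply Markov's inequality with large $\alpha$ on a grid of polynomial size, and then the Borel–Cantelli lemma. Each $L^\alpha$ bound on these variables that holds for all $\alpha$ then holds almost surely and uniformly, up to a factor $n^{o(1)}$.

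**Lemma S1.** *Almost surely for large $n$, all the local minimizers exist and are unique, and $\hat\Lambda_h-\tilde\Lambda=O(1/n)$ uniformly in $h\in H_n$ and $O$.*

*Proof.* By (S2) and the grid argument, eventually $\|Z\|\le n^{-\zeta/4}$ and the derivatives of $\hat R$ up to order $D+1$ are bounded near $c_h$. The convexity bound gives a unique minimizer $c_h+\hat z$, with $\|\hat z\|\lesssim\|Z\|$. Taylor's theorem for $\nabla\hat R$ gives $\|\mathcal G(\hat z)-\hat z\|\lesssim\|Z\|^D$.

The map $\mathcal G$ preserves a ball of radius $O(\|Z\|)$ containing $0$ and $\hat z$, and has Lipschitz constant $O(\|Z\|)$ there. Thus $\|\tilde z-\hat z\|\lesssim\|Z\|^D\le n^{-3}$. Finally, $h^{-2}\le n^2$. ∎

**Lemma S2.** *There is a finite expansion*
$$E\{\tilde\Gamma(X_1)\tilde\Gamma(X_1)^\top\mid X_1=x\}=\Gamma_h\Gamma_h^\top+\sum_{i\ge1,\ j\ge0}N^{-i}h^{qj}M_{ij}(x,h,O),$$
*with bounded coefficients that do not depend on $n$, such that the following hold.*

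*(a) The free $M_{ij}$ are smooth. If $\mathcal I$ is transformed by an orthogonal map $U$ of $u$, then $M_{ij}$ is conjugated by $\operatorname{diag}(U,I)$.*

*(b) If the $\pi_l$ are constant, then $M_{10}$ is $\tau$ times the $\xi$-block of $\mathcal I(Kzz^\top)^{-1}\mathcal I(K^2zz^\top)\mathcal I(Kzz^\top)^{-1}$, where $z=(1,\xi)$.*

*Proof.* Let $\Psi=(\nabla^j\ell(c_h))_{j\le D}$, and let $\Psi_i$ be its value at observation $i$. Given $W_1$,
$$NZ(X_1)=\{\Psi(0,T_1)-h^q\mathcal I(\Psi)\}+\sum_{i\ge2}(\Psi_i-E\Psi_i).$$
A moment of the last sum is a sum over partitions whose blocks have size at least two. Each block contributes $n-1$ times a cumulant of $\Psi_2$. Such a cumulant is $h^q$ times a polynomial in $h^q$ and the $\mathcal I(\Psi^{\otimes j})$, and $(n-1)h^q=N-h^q$. Hence a monomial of degree $e\ge1$ in $Z$ has a conditional mean that is a polynomial in $N^{-1}$ and $h^q$, divisible by $N^{-\lceil e/2\rceil}$.

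It follows that each $M_{ij}$ is a fixed polynomial in $\Gamma_h$, $J^{-1}$, $\mathcal I(\Psi^{\otimes j})$, $\Psi(0,y_l)$ and $\pi_l(x)$, formed by tensor contractions. This proves (a).

In (b) we have $\Gamma_h=0$, so only the outer product of the slope part of $J^{-1}Z_1$ contributes to $M_{10}$. Now use $J=\mathcal I(Kzz^\top)\otimes H$ and $\mathcal I(\nabla\ell\nabla\ell^\top)=\mathcal I(K^2zz^\top)\otimes\operatorname{var}(T)$. ∎

For free quantities, replacing $h$ by $-h$ is the transformation $u\mapsto-u$. Thus $a_h$ and $\Gamma_v$ are even in $h$, and $\Gamma_u$ is odd. Likewise, the $uu$-block of $M_{ij}$ is even and its $vu$-block is odd.

**Lemma S3.** *Let $F=n^{-1}\sum_jG(X_j)\,\mathfrak m\{Z(X_j)\}$, where $G$ vanishes off $\mathcal X$ and $\mathfrak m$ is a monomial of degree $e$. For every $\alpha\ge2$,*
$$\|F-EF\|_\alpha\lesssim\sup|G|\;n^{-1/2}N^{-\max(e-1,0)/2}.\tag{S3}$$
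*Moreover, for the unrefined estimator,*
$$\|\tilde\Lambda-E\tilde\Lambda\|_\alpha\lesssim\begin{cases}n^{-1/2}(h^{-1}+h^{-2}N^{-1/2})&\text{under (U)},\\ n^{-1/2}(1+h^{-2}N^{-1/2})&\text{under (T)}.\end{cases}\tag{S4}$$

*Proof.* Let $F^{(i)}$ be $F$ with $W_i$ replaced by an independent copy. Burkholder's inequality (Hall and Heyde, 1980), applied to the Doob martingale, gives
$$\|F-EF\|_\alpha\lesssim\sqrt n\,\max_i\|F-F^{(i)}\|_\alpha.$$
Suppose $|G|\le1$. The term $j=i$ changes by $O(n^{-1}N^{-e/2})$ in $L^\alpha$, which settles $e=0$.

For $e\ge1$, put $\bar K_j=\bar K\{O_1^\top(X_i-X_j)/h\}$ and $U_j=1_{\mathcal X}(X_j)(\|Z(X_j)\|+N^{-1})^{e-1}$. The other terms change by at most a constant times $n^{-1}N^{-1}\sum_{j\ne i}\bar K_jU_j$, plus the same expression for the copy. By Hölder's inequality,
$$\Big(N^{-1}\sum\bar K_jU_j\Big)^{2\alpha}\le\Big(N^{-1}\sum\bar K_j\Big)^{2\alpha-1}N^{-1}\sum\bar K_jU_j^{2\alpha}.$$
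The first factor has bounded mean by Rosenthal's inequality. The second has mean $O(N^{-\alpha(e-1)})$ by the conditional form of (S2). Taking square roots and applying the Cauchy–Schwarz inequality proves (S3).

In the unrefined case $\Gamma_h=O(h)$. The terms of $\tilde\Gamma\tilde\Gamma^\top$ of degree $0$, degree $1$ and higher degree have coefficients $O(h^2)$, $O(h)$ and $O(1)$, respectively. Dividing by $h^2$ gives (S4) under (U).

Under (T) we improve the term of degree one. It is $(nN)^{-1}\sum_{i,j}\phi(W_j,W_i)$ plus its transpose, where
$$\phi(W_j,W_i)=-w(x)\,\Gamma_h\,\{J^{-1}\nabla\ell(c_h;u,T_i)\}_\Gamma^\top,\qquad x=X_j,\quad u=(X_i-x)/h.$$
We have $\phi=O\{h\bar K(u)\}$, and $E(\phi\mid W_j)=0$ for $i\ne j$. Since $J=f(x)I\otimes H+O(h)$,
$$f(x)\phi=hK(u)\big[w(x)\dot\theta(x)H^{-1}\{T_i-\mu(x)\}\big]u^\top+O\{h^2\bar K(u)\}.$$
The bracket is Lipschitz in $x=X_i-hu$ on $\mathbb R^p$, and $\int Ku\,du=0$. Hence $E(\phi\mid W_i)=O(h^{p+2})$.

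By Rosenthal's inequality conditional on $W_i$, the terms of the normalized double sum that involve $W_i$ total $O\{n^{-1}(h^2+hN^{-1/2})\}$ in $L^\alpha$. Burkholder's inequality and division by $h^2$ finish the proof. ∎

**Lemma S4.** *Let $M$ be symmetric, with a leading eigenprojection $\hat P$ of rank $d$.*

*(a) For every orthogonal projection $\Pi$, $\|(I-\Pi)M\Pi\|\le2\|M\|\,\|\hat P-\Pi\|$.*

*(b) As $M\to\Lambda$, $\|\hat P-P\|=\{\sqrt2+o(1)\}\|QM\Lambda^+\|$.*

*Proof.* Since $M$ commutes with $\hat P$, we have $M\Pi-\Pi M=M(\Pi-\hat P)-(\Pi-\hat P)M$. This gives (a).

For (b), the eigengap gives $\hat P\to P$. The range of $\hat P$ is therefore the graph of a matrix $G\to0$, and $\|\hat P-P\|\sim\sqrt2\|G\|$. Invariance of the graph means $M_{21}+M_{22}G=G(M_{11}+M_{12}G)$. Thus $G\Lambda_{11}=M_{21}+o(\|G\|)$. ∎

### S3. Proof of Theorem 3.1

Convergence of $\Lambda_h$ follows from (S1). By Lemma S4(b), it remains to expand $QB_h$.

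*Step 1: the free fit.* Put $\eta(u)=a_h+hB_h^\top u$ and $e(u)=\mu(x+hu)-\dot b\{\eta(u)\}$. The score equations say that $e$ is orthogonal to affine functions under the weight $K(u)f(x+hu)$. By parity and (S1), $B_h=\dot\theta+O(h^2)$. The equation for the intercept then gives
$$e(u)=\tfrac12h^2H(\theta''[u,u]-\Delta\theta)+O(h^3).\tag{S5}$$
Here and below, remainders inside integrals carry a factor polynomial in $\|u\|$.

Write $K(u)=K_0(\|u\|)$ and define $K^*(u)=\int_{\|u\|}^\infty zK_0(z)\,dz$, so that $\partial_iK^*=-u_iK$. Integration by parts shows that $K^*$ is a spherical density with covariance $\kappa I$. Put $\kappa^*=\int K^*u_1^2u_2^2>0$. For the Gaussian kernel, $K^*=K$.

Fix $i>d$, and let $\beta_i^\top$ be row $i$ of $B_h$. Integrate $\int u_iK(u)f(x+hu)e(u)\,du=0$ by parts. Since $\partial_i\mu=0$, we obtain the exact identity
$$\Big[\int K^*f(x+hu)\,\ddot b\{\eta(u)\}\,du\Big]\beta_i=\int K^*\,\partial_if(x+hu)\,e(u)\,du.\tag{S6}$$
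The bracket is $f(x)H+O(h)$. Substituting (S5) gives
$$\beta_i=\tfrac12h^2(\kappa-1)\,\partial_i\varphi\,\Delta\theta+O(h^3).\tag{S7}$$

Now let $\kappa=1$, and write $K^*=K+(K^*-K)$ on the right of (S6). In the integral against $K$, orthogonality lets us subtract $f(x+hu)\{\partial_i\varphi(x)+hu^\top\nabla\partial_i\varphi(x)\}$ from $\partial_if(x+hu)$. What remains is $\frac12h^2f(x)(\partial_i\varphi)''[u,u]+O(h^3)$. As $K$ has Gaussian fourth moments, this integral is
$$\tfrac12h^4fH\sum_{j,l}\partial_{ijl}\varphi\,\partial_{jl}\theta+O(h^5).$$
The function $K^*-K$ annihilates polynomials of degree at most three. For $F\in C_c^\infty$, therefore,
$$\int(K^*-K)F(hu)\,du=\tfrac18h^4(\kappa^*-1)\Delta^2F(0)+O(h^5).$$
Apply this to $F(z)=\partial_if(x+z)\{\mu(x+z)-\dot b(a_h+B_h^\top z)\}$. With $e_x(z)=\mu(x+z)-\dot b\{\theta(x)+\dot\theta(x)^\top z\}$, we get
$$\beta_i=h^4\Big[\tfrac12\sum_{j,l}\partial_{ijl}\varphi\,\partial_{jl}\theta+\frac{\kappa^*-1}{8f}H^{-1}\Delta_z^2\{\partial_if(x+z)e_x(z)\}\big|_{z=0}\Big]+O(h^5).\tag{S8}$$

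*Step 2: comparison with the actual fit.* Let $t=\operatorname{dist}(x,\partial\Omega)/h$. The free and actual integrals differ only on $\|u\|\ge t$, and $e(u)=O\{h^2(1+\|u\|^2)\}$. By the convexity bound and the polynomial form of $M_{ij}$,
$$\|c_h-c_h^{\rm free}\|\lesssim h^2e^{-t^2/8},\qquad\|M_{ij}-M_{ij}^{\rm free}\|\lesssim e^{-t^2/8}.\tag{S9}$$
Under (T) these errors are exponentially small. Integrating (S7) or (S8) against $wf\dot\theta^\top$ gives the expansion, with formulas (3) and (4).

*Step 3: the boundary.* Under (U), write $x=\omega-ht\nu(\omega)$ near $\partial\Omega$. Then $dx=h\{1+O(ht)\}\,dt\,dS(\omega)$. Suppose $\|G_h(x)\|\lesssim h^2+e^{-t^2/8}$ and $G_h(\omega-ht\nu)\to G(\omega,t)$. Dominated convergence gives
$$h^{-1}\int_\Omega G_h\,dx\to\int_{\partial\Omega}\int_0^\infty G\,dt\,dS.\tag{S10}$$
By (S8) and (S9), $G_h=h^{-1}fQB_hB_h^\top$ satisfies the required bound.

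For fixed $(\omega,t)$, the functional $\mathcal I$ converges to integration against $f(\omega)\pi_l(\omega)1\{\nu^\top u\le t\}$. Divide the score equations by $h^2$ and use (S1). It follows that $h^{-2}(c_h-c^*)$ converges to the least squares coefficients of $\frac12\theta''[u,u]$ on $(1,u)$, where $u$ is standard normal conditioned on $\nu^\top u\le t$.

Under this law, $\nu^\top u$ has cumulant generating function
$$z\mapsto z^2/2+\log\Phi(t-z)-\log\Phi(t).$$
Its variance is $V(t)=1+(\log\Phi)''(t)$, and its third cumulant is $-V'(t)$. The tangential coordinates are independent standard normals.

Centering $u$ changes $\frac12\theta''[u,u]$ by an affine function of $Pu$, whose slope is annihilated by $Q$. After centering, the only nonzero third moment is the one along $\nu$. Therefore
$$h^{-1}QB_h\to-\frac{V'(t)}{2V(t)}\,Q\nu\,\theta''[\nu,\nu]^\top .$$
Since $V(0)=1-2/\pi$ and $V(\infty)=1$, (S10) gives (2). ∎

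### S4. Proof of Theorem 4.1

*Step 1: the mean.* We show that there are scalars $\lambda_{n,h}$ and a matrix $\bar C$ such that, uniformly over $H_n$,
$$E\tilde\Lambda=\Lambda_h+\lambda_{n,h}I+\rho\{\bar C+o(1)\}.\tag{S11}$$
We then put $C=Q\bar CP$.

Let $M^\circ$ denote the traceless part of $M$. At $h=0$ the free $\mathcal I$ is invariant under orthogonal maps, so the free $M_{ij}^\circ$ vanish by Lemma S2(a). They are smooth and even in $h$, so $h^{-2}M_{ij}^\circ$ converges uniformly. Under (T), Lemma S2 and (S9) now give (S11), with $\bar C=\lim h^{-2}\int wfM_{10}^\circ$.

Under (U), (S9) gives $\|M_{ij}^\circ\|\lesssim h^2+e^{-t^2/8}$, so $\int_\Omega fM_{ij}^\circ=O(h)$. For fixed $(\omega,t)$, the limit of $M_{10}$ is given by Lemma S2(b) for the half-space. By symmetry it has the form
$$\frac{\tau(\omega)}{f(\omega)}\{\sigma_0(t)(I-\nu\nu^\top)+\sigma_1(t)\nu\nu^\top\}.$$
Let $\gamma_0=\int K^2$. Then $K^2$ is $\gamma_0$ times the $N(0,I/2)$ density. A second moment about any point is at least the variance, so
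$$\sigma_0(t)=\frac{\gamma_0\Phi(\sqrt2t)}{2\Phi(t)^2},\qquad \sigma_1(t)\ge\sigma_0(t)\frac{V(\sqrt2t)}{V(t)^2}>\sigma_0(t).$$
The last inequality holds because $V$ is increasing and $0<V<1$ (Sampford, 1953). Now (S10) gives (S11), with
$$C=c_*\int_{\partial\Omega}\tau\,Q\nu\nu^\top P\,dS,\qquad c_*=\int_0^\infty(\sigma_1-\sigma_0)\,dt\in(0,\infty).\tag{S12}$$

*Step 2: the fluctuations.* For $q\ge5$, uniformly over $H_n$,
$$n^{-1/2+o(1)}(1+h^{-2}N^{-1/2})=o(h^4+N^{-1}).\tag{S13}$$
Indeed, $h^4+N^{-1}\ge n^{-4/(q+4)}$. This handles the first term, and also the second when $Nh^4\ge1$. When $Nh^4<1$,
$$n^{-1/2}h^{-2}N^{-1/2}=N^{-1}h^{q/2-2}\le N^{-1}n^{-1/(2q+8)}.$$
Under (U), we also have
$$n^{-1/2}h^{-1}\le n^{3/(p+3)-1/2}(h^2+\rho),$$
as is seen by comparing $h$ with $n^{-1/(p+3)}$. Finally, $h^4+N^{-1}\le h^r+\rho$ in all three cases.

Lemmas S1 and S3, the grid argument and (S11) now show that, almost surely and uniformly,
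$$M:=\hat\Lambda_h-\lambda_{n,h}I=\Lambda_h+\rho\bar C+o(h^r+\rho).$$

*Step 3: the eigenvectors.* The matrix $M$ has leading eigenprojection $\hat P_h$, and $QMP=Q\hat\Lambda_hP$. Theorem 3.1 gives the expansion in (a). The upper bound follows from Lemma S4(b) when $\rho$ is below a small constant, and is trivial otherwise.

If $(A,C)$ is non-cancelling, then $\|QMP\|\gtrsim h^r+\rho$, while $\|M\|\lesssim1+\rho$. Lemma S4(a) gives the lower bound in (b). Together, the two bounds confine the infimum in (5) to $h=tn^{-1/(r+k)}$ with $t$ in a compact subset of $(0,\infty)$. There Lemma S4(b) applies uniformly and gives (5).

For (c), note that (S11) and Lemmas S1 and S3 hold for every $p$. Here $N=h^{-4}$, so (S4) is $O(n^{-1/2})$, and $h^4+\rho\le2n^{-1/2}$. Apply Lemma S4(b). ∎

### S5. Proofs of Proposition 4.1 and Theorems 4.2 and 5.1

*Proof of Proposition 4.1.* The expansion $\theta=\theta_0+\varepsilon gs+O(\varepsilon^2)$ holds with all derivatives on compact sets. It gives
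$$H^{-1}e_x(z)=\varepsilon\{g(x+z)-g(x)-z^\top\nabla g(x)\}s+O(\varepsilon^2).$$
Substitution in the definition of $\Lambda$ and in (2), (3) and (S8) proves the first two claims. Under (U), the third follows from (S12), with $C_0=c_*\int Q\nu\nu^\top P\,dS$.

Under (T), the free $M_{10}$ is jointly smooth in $(x,h,\varepsilon)$. Hence $C$ is continuous at $\varepsilon=0$, where Lemma S2(b) applies. Let $\bar u$ and $S$ be the mean and covariance of the density proportional to $K(u)f(x+hu)$. Then
$$M_{10}=\tau_0\Big\{\int Kf(x+hu)\Big\}^{-2}S^{-1}\Big\{\int K^2(u-\bar u)(u-\bar u)^\top f(x+hu)\Big\}S^{-1}.$$
Put $F=\nabla^2f/f$, $G=\nabla\varphi\nabla\varphi^\top$, $\gamma_2=\int K^2u_1^2$ and $\gamma_4=\int K^2u_1^2u_2^2$. We have $\bar u=h\nabla\varphi+O(h^3)$. Up to multiples of $h^2I$ and terms $O(h^3)$, we have $S=I+h^2(\kappa F-G)$, and the middle integral is
$$f\big[\gamma_2I+h^2\{\gamma_4F+(\gamma_0-2\gamma_2)G\}\big].$$
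Multiplying out gives
$$C_0=\int w\,Q\{(\gamma_4-2\kappa\gamma_2)F+\gamma_0G\}P\,dx.\tag{S14}$$
∎

*Proof of Theorem 4.2.* Let $\Omega$ be the unit ball flattened along $e_1+e_p$. As it flattens, $\int\nu\nu^\top dS$ tends to a positive multiple of $(e_1+e_p)(e_1+e_p)^\top$. We fix $\Omega$ so that $\int\nu_1\nu_p\,dS>0$. We take $f\propto e^\varphi$ near $\Omega$, with a smooth cutoff outside.

For $g$ in (7), $\Lambda_0$ has rank $d$ and $\nabla^2g=P$. Hence $(A_0)_{p1}$ is an affine function of $\sigma$; call its slope $\mathsf a(\varphi)$. The entry $\mathsf c(\varphi)=(C_0)_{p1}$ does not depend on $\sigma$. Both are real analytic in the coefficients of $\varphi$. We show that neither vanishes identically.

Under (U), $\mathsf c>0$ by the choice of $\Omega$. By (2), $\mathsf a$ is a nonzero multiple of $\int_{\partial\Omega}e^\varphi\|P\nu\|^2\nu_p\,dS$. Near the point that maximizes $x_p$, we have $\nu_p>0$, and $P\nu\ne0$ almost everywhere. The integral is therefore positive for $\varphi=\lambda x_p$ with $\lambda$ large.

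Under (T), consider (S14). If $\gamma_4\ne2\kappa\gamma_2$, then $\mathsf c(\lambda x_1x_p)\ne0$ for small $\lambda\ne0$. Otherwise $\mathsf c(x_1+x_p)=\gamma_0\int w>0$.

If $\kappa\ne1$, then (3) gives $\mathsf a(x_p)=\frac12(\kappa-1)d\int wf\ne0$. If $\kappa=1$, let $\Delta_d$ be the Laplacian in the first $d$ coordinates. We have $\Delta^2\{\frac12\|Pz\|^2\psi(z)\}=2d\,\Delta\psi+4\Delta_d\psi$ at $z=0$, so (S8) gives
$$\mathsf a(\varphi)=\tfrac12\int wf\,\Delta_d\partial_p\varphi+\tfrac14(\kappa^*-1)\int w\,(d\,\Delta\partial_pf+2\Delta_d\partial_pf).$$
For the harmonic cubic $\varphi=\lambda(x_1^2x_p-x_p^3/3)$, this is $\lambda\kappa^*|\Omega|^{-1}\int w+O(\lambda^2)$. It is nonzero for small $\lambda\neq0$.

The zero set of a nonzero analytic function has measure zero, so $\mathsf a\,\mathsf c\ne0$ for almost every $\varphi$. Choose $\sigma$ so that $(A_0)_{p1}$ has the sign of $(C_0)_{p1}$. Then $(A_0,C_0)$ is non-cancelling. By Proposition 4.1, so is $(A,C)$ for small $\varepsilon$. ∎

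*Proof of Theorem 5.1.* Put $\mathcal E=\|s\|^2/\tau_0$. Substitute Proposition 4.1 into (5), and rescale $t$ by $(\varepsilon^2\mathcal E)^{-1/(r+k)}$. Non-cancellation keeps the rescaled minimizer in a compact subset of $(0,\infty)$. Hence
$$L=(\varepsilon^2\mathcal E)^{-r/(r+k)}\Big\{\sqrt2\min_{t>0}\|(t^rA_0+t^{-k}C_0)\Lambda_0^+\|+o(1)\Big\}.$$
The minimum is positive and does not depend on the coding. The sample size ratio of coding 1 to coding 2 therefore tends to $\mathcal E_2/\mathcal E_1$.

For the multinomial codings, each component of $\theta$ is a log odds $\log(\pi_l/\pi_{l'})=(l-l')\varepsilon g$. Its contribution to $\tau_0$ is its delta-method variance, $1/\pi_l+1/\pi_{l'}=2m_0$. Thus $\tau_0=2mm_0$.

We have $\|s\|^2=m$ for the true order, $\sum_j(l_{j+1}-l_j)^2$ for a general order, and $\sum_{j\le m}j^2$ for the categorical coding. For least squares, $s$ and $\tau_0$ both equal the variance of the uniform distribution on the labels. Hence
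$$\mathcal E_{\rm ord}=\frac1{2m_0},\qquad\mathcal E_{\rm cat}=\frac{2m_0-1}{12},\qquad\mathcal E_{\rm ls}=\frac{m_0^2-1}{12},$$
and (a)–(c) follow. The last claim holds because a permutation whose successive differences are all $\pm1$ is monotone. ∎

### S6. Proof of Theorem 6.1

Split $x=(x_u,x_v)$ after coordinate $d$. Let $f_U$ be the density of $X_u$. Let $\chi(x_u)$ and $\Sigma(x_u)$ be the conditional mean and covariance of $X_v$. These are smooth near $\mathcal X$, and $\Sigma$ is positive definite there.

*Step 1: the bias at $O=I$.* Put $\tilde v=x_v+v-\chi(x_u)-h\chi'(x_u)u$. Integrating over $v$ gives
$$\int\tilde v\,f(x_u+hu,x_v+v)\,dv=\tfrac12h^2f_U\,\chi''[u,u]+O(h^3).\tag{S15}$$
Write the fitted predictor as $\tilde\eta(u)+\Gamma_v^\top\tilde v$ with $\tilde\eta$ affine, and let $e(u)=\mu(x_u+hu)-\dot b\{\tilde\eta(u)\}$. By (S1), $\Gamma_v=O(h^2)$. The residual of the fit is
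$$e(u)-H\Gamma_v^\top\tilde v+O(h\|\Gamma_v\|).$$
The score equations for $(1,u)$ show that $e$ satisfies (S5). The equation for $\tilde v$, together with (S15), then gives
$$\Gamma_v=\tfrac14h^4\,\Sigma^{-1}\operatorname{cov}_K(\chi''[u,u],\theta''[u,u])+O(h^5),\tag{S16}$$
where $u$ has density $K$. Let $A_R$ be the integral of the coefficient of $h^4$ against $wf\dot\theta^\top O_1$.

*Step 2: a uniform expansion.* By parity, the functions
$$G_{00}=h^{-1}\int wf\,\Gamma_v\Gamma_u^\top-O_2^\top\Lambda O_1,\qquad G_{ij}=h^{-1}\int wf\,(M_{ij})_{vu}$$
are smooth in $(O,h)$, including at $h=0$. Put $C_R=G_{10}(I,0)$.

By (S1) and smoothness,
$$\Gamma_v=O_2^\top\dot\theta+O\{(|h|+\delta)^2\},\qquad \Gamma_u/h=O_1^\top\dot\theta+O(|h|+\delta).$$
Since $O_2^\top\dot\theta=O(\delta)$, we get $G_{00}=O\{(|h|+\delta)^2\}$. Its first derivatives therefore vanish at $(I,0)$, and
$$G_{00}(O,h)=h^4A_R+O(h^5+h\delta+\delta^2).$$

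The terms of degree at most one in $\tilde\Gamma_v\tilde\Gamma_u^\top$ have coefficients $O(h+\delta)$. By (S3) and the grid argument, $O_2^\top\tilde\Lambda O_1$ differs from its mean by at most
$$n^{-1/2+o(1)}h^{-1}(h+\delta+N^{-1/2}).$$
This is $o(h^4+N^{-1}+\delta)$, by (S13) and $h\ge n^{-1/5}$. Thus, almost surely and uniformly,
$$O_2^\top(\hat\Lambda_h-\Lambda)O_1=h^4A_R+N^{-1}C_R+o(h^4+N^{-1}+\delta)+O(\delta^2).\tag{S17}$$

Lemma S2 also gives $E\tilde\Lambda=\Lambda+O\{h+\delta+(Nh^2)^{-1}\}$. By (S3), each block of $\tilde\Lambda$ differs from its mean by at most $n^{-1/2+o(1)}(h^{-1}+h^{-2}N^{-1/2})$. Hence
$$\|\hat\Lambda_h-\Lambda\|\lesssim\delta+(Nh^2)^{-1}+o(1).\tag{S18}$$
Given $\Pi$ near $P$, we choose $O$ with $O_1O_1^\top=\Pi$ and $\delta\asymp\|\Pi-P\|$.

*Step 3: the upper bound.* If $h=n^{-1/(d+4)}$, then $N=h^{-4}$. Since $Q\Lambda=0$, (S17) and (S18) give
$$\|Q\hat\Lambda_hP\|\lesssim\|O_2^\top(\hat\Lambda_h-\Lambda)O_1\|+\delta\|\hat\Lambda_h-\Lambda\|\lesssim h^4+\delta^2+o(\delta).$$
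Lemma S4(b) proves (a) for small $\delta_0$.

*Step 4: the example.* Use (6), with $g$ as in (7) and $\sigma=2$. We first compute $C_R$ at $\varepsilon=0$. By (S15), in the coordinates $(1,u,\tilde v)$ the matrices in Lemma S2(b) are block diagonal between $(1,u)$ and $\tilde v$, up to $O(h^2)$. The $\tilde v$-block of their product is $\gamma_0(f_U\Sigma)^{-1}+O(h)$. Returning to $(1,u,v)$ subtracts $h\chi'^\top\Gamma_v$ from the coefficient of $u$. By continuity in $\varepsilon$,
$$C_R\to-\gamma_0\tau_0\int w\,(f/f_U)\,\Sigma^{-1}\chi'\,dx\qquad(\varepsilon\to0).$$

Let $X_u$ have a smooth density supported in the unit ball, and put
$$X_v=(0,\dots,0,\tfrac12\|X_u\|^2-2X_{u,1})^\top+E,$$
where $E$ is independent of $X_u$, with a $C_c^\infty$ density, mean zero and identity covariance. Take $\Omega$ to be a large ball and $w\not\equiv0$ any permitted weight. The entries of $A_R/(\varepsilon^2\|s\|^2)$ and $C_R$ that correspond to $(x_p,x_1)$ tend to
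$$\tfrac14\operatorname{var}_K(\|u\|^2)\int wf\,(2+x_1)>0\qquad\text{and}\qquad\gamma_0\tau_0\int w\,(f/f_U)(2-x_1)>0.$$
So $(A_R,C_R)$ is non-cancelling for small $\varepsilon$.

*Step 5: the lower bound.* The claim is trivial unless $\delta$ is small. Since $O_2^\top\Lambda O_1=O(\delta)$, (S17), (S18) and Lemma S4(a) give
$$h^4+N^{-1}\lesssim\delta+\|O_2^\top\hat\Lambda_hO_1\|\lesssim\delta+\{1+(Nh^2)^{-1}\}\|\mathcal R_h(\Pi)-\Pi\|.$$
The maximum in (b) is thus at least a constant times $(h^4+N^{-1})/\{1+(Nh^2)^{-1}\}$. If $Nh^2\ge1$, this ratio is at least $\frac12n^{-4/(d+4)}$. Otherwise it is at least $\frac12h^2\ge\frac12n^{-2/d}\ge\frac12n^{-4/(d+4)}$. ∎

## References

Agresti, A. (2010). *Analysis of Ordinal Categorical Data*, 2nd ed. Wiley.

Cattaneo, M. D., Crump, R. K. and Jansson, M. (2013). Generalized jackknife estimators of weighted average derivatives. *J. Amer. Statist. Assoc.* 108, 1243–1256.

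Dalalyan, A., Juditsky, A. and Spokoiny, V. (2008). A new algorithm for estimating the effective dimension-reduction subspace. *J. Mach. Learn. Res.* 9. arXiv:math/0701887.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hristache, M., Juditsky, A., Polzehl, J. and Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. *Ann. Statist.* 29, 1537–1566.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* 17, 1009–1052.

Quach, H. and Li, B. (2023). On forward sufficient dimension reduction for categorical and ordinal responses. *Electron. J. Statist.* 17. arXiv:2102.06002.

Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* 22, 1346–1370.

Saidi, T. L. and Kuchibhotla, A. (2026). Locally linear generalized single index regression. arXiv:2611.22011.

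Samarov, A. M. (1993). Exploring regression structure using nonparametric functional estimation. *J. Amer. Statist. Assoc.* 88, 836–847.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24, 130–132.

Xia, Y. (2007). A constructive approach to the estimation of dimension reduction directions. *Ann. Statist.* 35, 2654–2690.

Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. B* 64, 363–410.

Yuan, G., Xu, M., Kpotufe, S. and Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.
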